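# The Least Informational Size of Efficient School Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Informational size counts the entries of other students' rankings that must be disclosed to guarantee one student's assignment. Feng and Liu (2024) find that immediate acceptance (IA) needs fewer entries than three strategy-proof mechanisms, and ask which Pareto efficient mechanism needs the fewest. We study how far IA can be improved with $n$ students and at least $n$ single-seat schools. First, breaking ties around a circle saves half of IA's last step. The resulting mechanism secures a first choice with $\lfloor n/2\rfloor$ entries instead of $n-1$, which is exactly optimal among efficient mechanisms. It secures a $k$-th choice with at most $(k-\frac12)n$ entries, and is within $k$ entries of optimal among mechanisms that favor higher ranks. Second, efficiency alone rules out much further progress. Suppose there are at least $n+k-1$ schools and $k=o(n)$. Then the new mechanism asymptotically minimizes the sum of the sizes at the first $k$ ranks. If also $k\to\infty$, every efficient mechanism needs $(1-o(1))kn$ entries at rank $k$, as IA does. The optimal constant at a single fixed rank $k\ge2$ remains open. We also give first-choice bounds for schools with several seats.

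# 1 Introduction

A student who wants to check her assignment rarely has to see every application. A few entries from the top of the other students' rankings may already force the outcome. The fewer such entries there are, the less she must learn and the less the others must disclose. Feng and Liu (2024) turn this observation into a measure, the *informational size* of a mechanism. In their count, a first choice requires linearly many entries under immediate acceptance (IA), and quadratically many under serial dictatorship, top trading cycles and deferred acceptance.

They then ask which Pareto efficient mechanism needs the least information. They propose a variant of IA and argue that it is optimal in the smaller class of mechanisms that *favor higher ranks*. They give no lower bound under efficiency alone. Such a bound has to cover mechanisms that do not proceed in steps, and that may let a remote entry of one student's ranking reorder everybody else.

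This paper gives a better mechanism and lower bounds for all efficient mechanisms. Except in Section 4.2, there are $n$ students and $m\ge n$ schools with one seat each.

Our first finding is that IA can be improved. A priority order makes its last student check all of her rivals. We replace it with a *circular rule*, under which the admitted student checks at most half of them. This lowers the size of a first choice from $n-1$ to $\lfloor n/2\rfloor$, the exact minimum over efficient mechanisms. At every rank $k$, the new mechanism is within $k$ entries of the minimum over mechanisms that favor higher ranks.

Our second finding is that little more can be saved, provided that $m\ge n+k-1$ and $k=o(n)$. No efficient mechanism improves asymptotically on the new one when sizes are summed over the first $k$ ranks. One might still hope to halve the size at a single rank by making other ranks more expensive. We show that this fails as $k$ grows: every efficient mechanism then needs $(1-o(1))kn$ entries. Thus IA is off by a factor of two at first choices and is asymptotically optimal at these later ranks.

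## 1.1 Illustrative Example

Ann, Ben and Cleo may each rank school $o$ first. Suppose $o$ uses a priority order with Cleo last. To confirm her admission, Cleo must see the first choices of both Ann and Ben.

Now let the school use the following rule. A lone applicant is admitted. Between two applicants, Ann yields to Ben, Ben yields to Cleo, and Cleo yields to Ann. If all three apply, Ann is admitted.

An admitted Ben only needs to see that Cleo did not apply. An admitted Cleo only needs to see that Ann did not apply. An admitted Ann needs to see *either* that Ben did not apply *or* that Cleo did. One entry therefore suffices in every case. Lemma 1 extends this rule to any number of students.

## 1.2 Related Literature

Our starting point is Section 4.2 of Feng and Liu (2024). The axiom of favoring higher ranks is due to Kojima and Ünver (2014). Hosseini et al. (2021) and Peters (2022) also elicit initial segments of rankings. They seek an entire efficient matching, which may be chosen to suit the information obtained. Here a mechanism is fixed in advance and one of its assignments must be guaranteed, so guarantees issued at different profiles must be compatible.

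Segal (2007) and Gonczarowski et al. (2019) prove communication lower bounds for stable matching. Gonczarowski and Thomas (2024) study verification of deferred acceptance and top trading cycles, and Grigoryan and Möller (2024) count the students needed to detect a deviation by the designer. Bansal et al. (2026) ask which priority claims must be checked under deferred acceptance. These measures differ from ours.

Informational size is a form of certificate complexity (Buhrman and de Wolf, 2002), and we borrow several ideas from that area. The three-cycle in our example is familiar from work on subcube partitions (Savický, 2002). The argument for Theorem 2(i) is a standard tournament count, of the kind used for selector functions by Hemaspaandra et al. (1996). The counting in Proposition 1 is in the spirit of Håstad, Jukna and Pudlák (1995) and Paturi, Pudlák and Zane (1999). Proposition 2 uses random sampling with a union bound, as in approximate counting (Ajtai, 1983). We know of no earlier source for the general circular rule or for the argument behind Theorem 3.

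# 2 Model

## 2.1 Preliminary Definitions

The students are $N=\{1,\dots,n\}$, with $n\ge2$. There are $m\ge n$ schools, each with one seat. A *profile* $R=(R_i)_{i\in N}$ gives each student a strict ranking of all schools. Every school is better than being unassigned. A *mechanism* $f$ maps profiles deterministically to matchings, and $f_i(R)$ is the assignment of student $i$.

A mechanism is *efficient* if its outcome is always Pareto efficient. It *favors higher ranks* if, whenever a student prefers a school $o$ to her assignment, $o$ is assigned to someone who ranks it at least as high as she does. This implies efficiency (Kojima and Ünver, 2014, Proposition 1).

We treat priorities as a public part of the mechanism. Our lower bounds therefore hold for every fixed priority profile, and charging for priority information, as Feng and Liu do, can only raise the count. Our new mechanism $IA^\circ$ uses no priority information. Appendix A defines it, together with $IA$ under the common priority order $1,\dots,n$.

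## 2.2 Measurements

Fix a profile $R$ and a student $i$. A *partial problem* is a vector $\ell=(\ell_j)_{j\ne i}$ of nonnegative integers. It discloses the first $\ell_j$ entries of each $R_j$, and its *size* is $\sum_{j\neq i}\ell_j$. It *secures* $i$'s assignment if $f_i(R')=f_i(R)$ whenever $R'_i=R_i$ and each $R'_j$ has the same first $\ell_j$ entries as $R_j$.

Let $IS(f;i,R)$ be the least size of a partial problem that secures $i$'s assignment. For $1\le k\le n$, the *informational size at rank $k$* is

$$IS_k(f)=\max\{IS(f;i,R): f_i(R)\text{ is the $k$-th entry of }R_i\}.$$

For efficient $f$ this set is nonempty, as a profile of identical rankings shows.

These conventions follow the appendices of Feng and Liu (2024). Their Appendix C takes the smallest sufficient disclosure. Their Appendix B does not count the student's own ranking and compares mechanisms one rank at a time.

# 3 Main Results

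We begin with a single school.

**Lemma 1.** *For every nonempty set $S$ of students, there is a rule $W_S$ that selects one member of each nonempty $Y\subseteq S$ and has the following property. If $W_S(Y)=i$, then there is a set $Q\subseteq S\setminus\{i\}$ with $|Q|\le\lfloor |S|/2\rfloor$ such that $W_S(Y')=i$ for every $Y'\subseteq S$ with $i\in Y'$ and $Y'\cap Q=Y\cap Q$.*

*Proof.* See Appendix B.1. □

The mechanism $IA^\circ$ runs immediate acceptance with this rule in place of priorities. Write

$$b_k=\sum_{t=1}^{k}(n-t),\qquad b_0=0,\qquad \phi_k=b_{k-1}+\Big\lceil\frac{n-k}{2}\Big\rceil .$$

Note that $b_k\le kn$ and $\phi_k\le(k-\frac12)n$.

**Theorem 1.** *Let $1\le k\le n$.*

*(i) $IS_k(IA)=b_k$.*

*(ii) $IA^\circ$ favors higher ranks, and $IS_k(IA^\circ)\le\phi_k$.*

*(iii) Every mechanism $f$ that favors higher ranks has $IS_k(f)\ge\phi_k-k$.*

*Proof.* See Appendix B.2. □

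So $IA^\circ$ needs strictly less information than IA at every rank $k\le n-2$. Among mechanisms that favor higher ranks, the first $k-1$ steps must be paid for in full, and only about half of the last step can be saved.

We now assume efficiency alone.

**Theorem 2.** *Let $f$ be efficient.*

*(i) $IS_1(f)\ge\lfloor n/2\rfloor=IS_1(IA^\circ)$.*

*(ii) If $1\le k\le n$ and $m\ge n+k-1$, then*

$$\sum_{j=1}^k IS_j(f)\ \ge\ \Big(1-4\sqrt{k/n}\Big)\frac{k^2n}{2},\qquad\text{whereas}\qquad \sum_{j=1}^k IS_j(IA^\circ)\ \le\ \frac{k^2n}{2}.$$

*Proof.* See Appendix B.4. □

Under the assumption on $m$, summation by parts extends (ii) to any nonnegative, nonincreasing weights on the first $k$ ranks. For $k=o(n)$, the mechanism $IA^\circ$ asymptotically minimizes all such weighted sums at once.

Theorem 2 leaves room for a mechanism that is much cheaper at rank $k$ and more expensive at earlier ranks. The next result limits this possibility.

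**Theorem 3.** *Let $f$ be efficient and let $m\ge n+k-1$.*

*(i) For fixed $k$ and $n\to\infty$, uniformly in $f$,*

$$IS_k(f)\ \ge\ \max\Big\{\frac k2,\ (\sqrt k-1)^2\Big\}\,n-o(n).$$

*(ii) For every positive integer $r$ with $r^2\le k$ and $kr^5\le n$,*

$$IS_k(f)\ \ge\ \Big(1-\frac5r\Big)kn .$$

*In particular, if $k\to\infty$ and $k/n\to0$, the minimum of $IS_k$ over efficient mechanisms is $(1-o(1))kn$, and IA attains it asymptotically.*

*Proof.* See Appendix B.5. □

Theorem 2 rests on the fact that two potential claimants of one seat cannot both overlook each other. This forces a student to check only half of her rivals.

For Theorem 3, we let a claim arise only when $r$ students with identical rankings compete for $r-1$ schools, so that one of them spills over to the contested seat. Take $r+1$ students and leave each one out in turn. We show that, with rare exceptions, at most one of them is overlooked when she is left out. This is not immediate, because the groups overlap and could all send the same student to the seat. We obtain a contradiction by keeping many other groups one member short, so that an overlooked student can create a second, disjoint claim.

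# 4 Discussion

## 4.1 Most-informative Mechanisms

Feng and Liu (2024) call a mechanism *most-informative* in a class if it needs weakly less information than every other member. Their Proposition 2 assigns this status, among mechanisms that favor higher ranks, to $IA^\triangleright$. In that mechanism student $n$ has the lowest priority everywhere, and her ranking determines the order of the others.

When sizes are compared rank by rank, as in their proof, this proposition fails for $n\ge3$. To secure her first choice under $IA^\triangleright$, student $n$ needs all $n-1$ other first choices, since any unseen student could displace her. Under $IA^\circ$ no student needs more than $\lfloor n/2\rfloor$. Their proof assumes that, in the worst case, a student loses to every possible rival, and the circular rule avoids this. Theorem 1 gives a corrected statement, up to an additive $k$.

The comparison has to be made by rank for the gain to appear, since $\phi_n=b_n$. The gain also has a cost: $IA^\circ$ does not respect school priorities, and it remains manipulable.

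## 4.2 Schools with Several Seats

In this subsection every school has $q<n$ seats, and there are at least $n$ seats in total. Larger schools allow at most a logarithmic improvement at first choices.

**Proposition 1.** *$IS_1(IA)\le n-q$, and every efficient mechanism $f$ satisfies*

$$IS_1(f)\ \ge\ \frac{n-q}{e\lceil\ln(q+1)\rceil}.$$

*Proof.* See Appendix B.6. □

This bound depends on capacities being exact.

**Proposition 2.** *Let $0<\varepsilon\le1$. There is a deterministic mechanism that enrolls at most $(1+\varepsilon)q$ students in each school and satisfies*

$$IS_1\le 1600\,\varepsilon^{-3}\,\frac nq\,\ln n .$$

*Its outcome is Pareto efficient when each school's capacity is taken to be the larger of $q$ and its enrollment.*

*Proof.* See Appendix B.7. □

For example, with a fixed number of equal schools and $q\le n/2$, exact capacities require $\Omega(n/\log n)$ entries. Overbooking by a fixed fraction reduces this to $O(\log n)$.

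# 5 Conclusion

With single-seat schools, immediate acceptance can be improved by half of its last step. This is exactly optimal at first choices and nearly optimal among mechanisms that favor higher ranks. Given $k-1$ spare schools and $k=o(n)$, it is also asymptotically optimal among all efficient mechanisms when the first $k$ ranks are counted together.

Three questions remain. For a single fixed rank $k\ge2$, we locate the optimal coefficient of $n$ only between $\max\{k/2,(\sqrt k-1)^2\}$ and $k-\frac12$. We do not know whether Theorems 2(ii) and 3 need the spare schools. Finally, we do not know whether the logarithmic saving permitted by Proposition 1 is attainable.

# Appendices

## Appendix A Matching Mechanisms

### A.1 Immediate Acceptance

**Input.** A profile $R$. Let $N_1=N$.

**Step $t\ge1$.** Each student in $N_t$ applies to her $t$-th choice. Each vacant school with applicants permanently admits one of them. Let $N_{t+1}$ be the set of students still unassigned.

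**Output.** The matching reached when every student is assigned.

Under $IA$, a school admits its applicant with the smallest index. Under $IA^\circ$, a school with applicant set $Y$ at Step $t$ admits $W_{N_t}(Y)$.

This is the version of IA that favors higher ranks. The algorithm in Appendix A.1 of Feng and Liu (2024) lets students skip full schools. The two versions assign first choices identically.

### A.2 The Circular Rule

Let $h=\lfloor|S|/2\rfloor$. Place the members of $S$, in order of index, on a circle with positions $1,\dots,2h+1$. If $|S|$ is even, the last position stays empty. Given a nonempty applicant set $Y$, call a position *free* if it holds no applicant.

1. If some applicant is immediately followed by $h$ free positions, select her.
2. Otherwise, select the applicant in the lowest-numbered position.

Of any two positions, one is among the $h$ positions following the other. Hence at most one applicant qualifies under the first clause.

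## Appendix B Omitted Proofs

Whenever we consider an assignment at a profile, we fix one smallest partial problem $\ell$ that secures it.

### B.1 Proof of Lemma 1

The case $h=0$ is trivial. Identify students with their positions, modulo $2h+1$, and let $i=W_S(Y)$. If $i$ is selected by the first clause, let $Q$ consist of the students in the next $h$ positions.

Suppose $i$ is selected by the second clause. Then no $h$ consecutive positions are free, since the last applicant before them would qualify under the first clause. In particular, $i\le h$.

*Case $i\le h-1$.* Let $j$ be the last applicant among $i+1,\dots,i+h$, and let $j'$ be the first among $i+h+1,\dots,i+2h$. Each of the three arcs strictly between $i$, $j$ and $j'$ has fewer than $h$ positions. For the arc between $j$ and $j'$, this holds because the arc is free.

Take $Q=\{1,\dots,i-1\}\cup\{j,j'\}$, so that $|Q|\le h$. Any $Y'$ as in the lemma contains $i,j,j'$, so the first clause does not apply. The second clause selects $i$.

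*Case $i=h$.* Positions $1,\dots,h-1$ are free, so position $2h+1$ holds an applicant. Take $Q=\{1,\dots,h-1\}\cup\{2h+1\}$. Under $Y'$, the only $h$ consecutive positions that can be free are $h+1,\dots,2h$. If they are free, the first clause selects $i$. Otherwise the second clause does. □

### B.2 Proof of Theorem 1

Under either mechanism, a school to which a student applies at Step $t$ is filled by the end of that step. It is filled by someone who ranks it in position at most $t$. Both mechanisms therefore favor higher ranks. Moreover, the first $t-1$ choices of any student in $N_t$ are filled before Step $t$, so $|N_t|\le n-t+1$ whenever $N_t\neq\emptyset$.

**Upper bounds**

Suppose $i$ is assigned at Step $k$. For each $j\ne i$, disclose her $t$-th entry for every $t\le k-1$ with $j\in N_t$. These are initial segments, of total size

$$\sum_{t<k}(|N_t|-1)\le b_{k-1}.$$

They determine Steps $1,\dots,k-1$.

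For $IA$, also disclose the $k$-th entries of the at most $n-k$ other students in $N_k$. For $IA^\circ$, disclose only those of the set $Q\subseteq N_k$ from Lemma 1, which has at most $\lfloor(n-k+1)/2\rfloor=\lceil(n-k)/2\rceil$ members. This proves (ii) and the upper bound in (i).

**Lower bound for IA**

Let students $1,\dots,n-1$ report $c_1,\dots,c_m$. Let student $n$ report the same ranking with $o=c_n$ moved to position $k$. She receives $o$.

Suppose $\ell_j<t=\min\{j,k\}$ for some $j<n$. Move $o$ to position $t$ in $j$'s ranking, which leaves her disclosed entries unchanged. Students $1,\dots,t-1$ take $c_1,\dots,c_{t-1}$, and then $j$ takes $o$, a contradiction. Hence the size is at least $\sum_{j<n}\min\{j,k\}=b_k$.

**Mechanisms that favor higher ranks**

Suppose every ranking begins with $c_1,\dots,c_{k-1}$, and student $i$ receives her $k$-th choice $o$. We claim that

$$|\{j\ne i:\ell_j\ge t\}|\ge n-t\qquad(t=1,\dots,k-1).\tag{1}$$

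Otherwise at least $t$ students have $\ell_j\le t-1$. Move $o$ to position $t$ in their rankings. Student $i$ still receives $o$. One of those students receives none of $c_1,\dots,c_{t-1}$, so she prefers $o$ to her assignment and ranks it higher than $i$ does. This contradiction proves (1).

Applying (1) to identical rankings gives $IS_k(f)\ge b_{k-1}$. If $k>n/3$, then $\phi_k-b_{k-1}\le(n-k+1)/2\le k$, and (iii) follows.

Now let $k\le n/3$. Choose further schools $o_0,o_1,\dots,o_{n-k}$ and prepare $n$ labeled rankings that begin with $c_1,\dots,c_{k-1}$. For $d=1,\dots,n-k$, ranking $d$ has $o_d$ in position $k$. The other $k$ rankings have $o_0$ there. Distribute the rankings among the students uniformly at random.

Call $d\in\{1,\dots,n-k\}$ *served* if the holder of ranking $d$ receives $o_d$. Nobody else ranks $o_d$ in the first $k$ positions. Hence $d$ is served unless its holder receives one of $c_1,\dots,c_{k-1}$, and at most $k-1$ indices are unserved.

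Draw $d$ uniformly, let $x$ be its holder, and draw $y\ne x$ uniformly. Let $E$ be the event that $d$ is served and the partial problem securing $x$'s assignment has $\ell_y\le k-1$.

Exchanging the rankings and the roles of $x$ and $y$ is a probability-preserving involution. If $E$ held both before and after the exchange, both students would receive $o_d$ when both report ranking $d$. Thus $\Pr(E)\le\frac12$, and

$$\Pr(d\text{ is served and }\ell_y\ge k)\ \ge\ \frac12-\frac{k-1}{n-k}.$$

Since $(n-1)/(n-k)\le\frac32$, some served assignment has at least $\frac{n-1}{2}-\frac32(k-1)$ students with $\ell_y\ge k$. Adding the counts in (1) gives

$$IS_k(f)\ \ge\ b_{k-1}+\frac{n-3k+2}{2}\ \ge\ \phi_k-k.\qquad\square$$

### B.3 A Family of Profiles

Assume $m\ge n+k-1$. Fix positive integers $r\le k$, $M$ and $K$ with

$$D:=K\big(M(r-1)+1\big)<n.$$

Form $K$ disjoint *districts* of schools. District $d$ consists of a *target* $o_d$ and $M$ disjoint blocks $B_{d,1},\dots,B_{d,M}$ of $r-1$ schools each. The remaining schools $c_1,\dots,c_{m-D}$ are *ordinary*.

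The *background ranking* lists $c_1,\dots,c_{m-D}$ and then all other schools in a fixed order. For $r\le j\le k$, obtain the ranking $R(d,g,j)$ from it by moving the schools of $B_{d,g}$, followed by $o_d$, to positions $j-r+1,\dots,j$. Thus $R(d,g,j)$ shares its first $j-r$ entries with the background ranking.

A *placement* puts $D$ students into disjoint groups labeled $(d,g)$. In each district one group is *full* and has $r$ members, and the other $M-1$ groups have $r-1$ members. Given ranks $j_1,\dots,j_K\in\{r,\dots,k\}$, the members of group $(d,g)$ report $R(d,g,j_d)$. The other $n-D$ students are *background students* and report the background ranking.

District $d$ is *served* if $o_d$ is assigned to a member of its full group. That student then receives her $j_d$-th choice.

**Lemma 2.** *In any Pareto efficient matching at such a profile, at most $k-1$ districts are unserved.*

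*Proof.* Everyone is assigned, nobody prefers a vacant school, and there is no cycle of envy. We can therefore order the students so that each receives her best school among those not assigned to earlier students. This is the usual serial dictatorship representation (Abdulkadiroğlu and Sönmez, 1998).

We show by induction along this order that:

- a background student takes an ordinary school;
- a member of group $(d,g)$ takes one of $c_1,\dots,c_{k-1}$, a school in $B_{d,g}$, or, if her group is full, $o_d$.

When a background student chooses, at most $(n-D-1)+(k-1)<m-D$ ordinary schools have been taken, so one is available.

When a member of group $(d,g)$ chooses, schools in $B_{d,g}$ have been taken only by her groupmates. If the group is not full, she has $r-2$ groupmates, so one of these $r-1$ schools is available. If it is full, then only her $r-1$ groupmates can have taken schools in $B_{d,g}\cup\{o_d\}$, so one of these $r$ schools is available. In either case, the only other schools she ranks above the available one lie in her block or among $c_1,\dots,c_{k-1}$. This completes the induction.

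At most $k-1$ group members therefore receive ordinary schools. A full group containing none of them occupies all of $B_{d,g}\cup\{o_d\}$, so its district is served. □

### B.4 Proof of Theorem 2

Use Appendix B.3 with $r=M=1$, so each district has one student. Draw the following uniformly, subject only to $y$ being a background student: a placement, ranks $j_1,\dots,j_K\in\{1,\dots,k\}$, a district $d$, a student $y$, and a further rank $j'\in\{1,\dots,k\}$. Let $x$ be the student of district $d$.

Let $E$ be the event that $d$ is served and the partial problem securing $x$'s assignment has $\ell_y<j'$. Exchange the roles of $(x,j_d)$ and $(y,j')$. This is a probability-preserving involution.

Suppose $E$ held both before and after the exchange. Let $x$ report $R(d,1,j_d)$ and let $y$ report $R(d,1,j')$, with all other rankings unchanged. This profile agrees with both partial problems, so both students receive $o_d$, which is impossible. Hence $\Pr(E)\le\frac12$.

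By Lemma 2,

$$\frac12-\frac{k-1}{K}\ \le\ \Pr(d\text{ is served and }\ell_y\ge j')\ \le\ \frac{\mathbb E\,[IS_{j_d}(f)]}{k(n-K)}.$$

For the second inequality, condition on the placement, the ranks $j_1,\dots,j_K$ and $d$. If $d$ is served, the probability that $j'\le\ell_y$ is at most $\sum_y\ell_y/(k(n-K))$, where the sum is over background students. This sum is at most $IS_{j_d}(f)$. Since $j_d$ is uniform, we obtain

$$\sum_{j=1}^kIS_j(f)\ \ge\ k^2(n-K)\Big(\frac12-\frac{k-1}{K}\Big).\tag{2}$$

With $k=K=1$, this gives $IS_1(f)\ge\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$. Together with Theorem 1(ii), this proves (i).

For (ii), we may assume $k<n/16$, since otherwise the lower bound is nonpositive. Take $K=\lceil\sqrt{kn}\rceil<n$. Then

$$(n-K)\Big(\frac12-\frac{k-1}{K}\Big)\ \ge\ \frac n2-\frac K2-\frac{kn}{K}\ \ge\ \frac n2-2\sqrt{kn}.$$

Substituting into (2) gives the lower bound. The bound for $IA^\circ$ follows by summing $\phi_j\le(j-\frac12)n$. □

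### B.5 Proof of Theorem 3

We prove that, for all positive integers $r\le k$, $M$ and $K$ with $KMr<n$,

$$IS_k(f)\ \ge\ (k-r+1)(n-KMr)\Big(\frac{r}{r+1}-\frac rM-\frac{k-1}{K}\Big).\tag{3}$$

Use Appendix B.3 with $j_1=\dots=j_K=k$, and note that $D\le KMr$. Fix a district $d$. Let $V$ be the set of pairs $(\omega,y)$, where $\omega$ is a placement and $y$ is a background student at $\omega$.

Call $(\omega,y)$ *hidden* if $d$ is served at $\omega$ and the partial problem securing the assignment of $o_d$ has $\ell_y\le k-r$. In that case, $y$ can switch to any ranking $R(d,g,k)$ without changing the recipient of $o_d$.

**Lines**

Take $(\omega,y)\in V$ and a member $x$ of the full group of district $d$. Remove $x$, and insert her into each of the $M$ groups of that district in turn. Keep $y$ and all other students fixed. The resulting $M$ elements of $V$ form a *line* with *mover* $x$.

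Each element of $V$ lies on $r$ lines, one for each mover, so there are $r|V|/M$ lines. Call a hidden pair *isolated* if it is the only hidden pair on one of its lines. Each line accounts for at most one isolated pair. Hence at most $r|V|/M$ pairs are isolated.

**Cells**

Take $(\omega,y)\in V$, and let $(d,g)$ be the full group of district $d$. Let $S$ consist of $y$ and the $r$ members of that group. For each $z\in S$, make $S\setminus\{z\}$ the group $(d,g)$, leave every other group unchanged, and pair the resulting placement with $z$. These $r+1$ pairs form a *cell*. The cells partition $V$.

*Claim. A cell contains at most one hidden pair that is not isolated.*

Suppose $(\omega,y)$ and $(\omega',x)$ are distinct hidden pairs in one cell, and the first is not isolated. At $\omega$, student $x$ belongs to the full group $(d,g)$. The line through $(\omega,y)$ with mover $x$ contains another hidden pair $(\omega'',y)$. At $\omega''$, student $x$ belongs to a full group $(d,h)$ with $h\ne g$.

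Define a profile $R^*$ as follows. Student $x$ reports $R(d,h,k)$, student $y$ reports $R(d,g,k)$, and everyone else reports as at $\omega$. The profile $R^*$ can be reached in two ways.

- Start from $\omega''$ and let $y$ switch to $R(d,g,k)$. Since $(\omega'',y)$ is hidden, $o_d$ stays with a member of group $(d,h)$ of $\omega''$.
- Start from $\omega'$ and let $x$ switch to $R(d,h,k)$. Since $(\omega',x)$ is hidden, $o_d$ stays with a member of $S\setminus\{x\}$.

These two sets of students are disjoint, and $o_d$ has one seat. This contradiction proves the claim.

**Counting**

For each $d$, the fraction of hidden pairs in $V$ is at most $\frac1{r+1}+\frac rM$. Now draw $d$ and $(\omega,y)$ uniformly and independently. By Lemma 2,

$$\Pr(d\text{ is served and }\ell_y\ge k-r+1)\ \ge\ 1-\frac{k-1}{K}-\frac1{r+1}-\frac rM .$$

If the right side is positive, there are a placement and a served district for which at least this fraction of the $n-D$ background students disclose $k-r+1$ entries or more. The recipient of that district's target receives her $k$-th choice. This proves (3), which is trivial when the right side is nonpositive.

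**Choice of parameters**

For (i), take $K=M=\lceil n^{1/3}\rceil$. For fixed $k$, the right side of (3) is

$$\frac{r(k-r+1)}{r+1}\,n-O(n^{2/3}).$$

With $r=1$, the coefficient is $k/2$. With $r=\lceil\sqrt k\rceil$, it is at least $(k-\sqrt k)(1-1/\sqrt k)=(\sqrt k-1)^2$.

For (ii), we may assume $r>5$. Take $M=r^2$ and $K=kr$, so that $KMr=kr^4\le n/r$. The three factors in (3) are at least $k(1-1/r)$, $n(1-1/r)$ and $1-3/r$. Their product is at least $(1-5/r)kn$.

If $k\to\infty$ and $k/n\to0$, we can let $r\to\infty$. Theorem 1(i) supplies the matching upper bound. □

### B.6 Proof of Proposition 1

Under IA, suppose an admitted first-choice applicant has $p$ students ahead of her in priority. At most $q-1$ of them applied to her school. It suffices to disclose the first choices of $\max\{0,p-q+1\}\le n-q$ of those who did not.

Now let $f$ be efficient and put $w=IS_1(f)$. Fix a school $o$. Let $R^Y$ be the profile in which members of $Y$ report a fixed ranking with $o$ first, and all others report a fixed ranking with $o$ last.

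If $|Y|\le q$, every member of $Y$ receives $o$. Otherwise an excluded member could take a vacant seat or trade with a student outside $Y$. For $i\notin X$ and $|X|\le q-1$, let $Q(i,X)$ be the set of students with $\ell_y\ge1$ in the partial problem securing $(i,o)$ at $R^{X\cup\{i\}}$. Then $|Q(i,X)|\le w$.

Fix $1\le j\le q$. We count triples $(i,X,Z)$ such that $\{i\},X,Z$ are disjoint, $|X|=q-j$, $|Z|=j$, and $i$ does not receive $o$ at $R^{X\cup Z\cup\{i\}}$.

Every set of $q+1$ students has a member who does not receive $o$. So there are at least $\binom n{q+1}\binom qj$ triples.

On the other hand, $Z$ must contain some $z_1\in Q(i,X)$, since otherwise $i$ would keep $o$. For the same reason, if $j\ge2$, the set $Z\setminus\{z_1\}$ contains some $z_2\in Q(i,X\cup\{z_1\})$, and so on. Each pair $(i,X)$ therefore admits at most $w^j$ sets $Z$. Hence

$$w^j\ \ge\ \frac{\binom n{q+1}\binom qj}{n\binom{n-1}{q-j}}\ =\ \frac1{q+1}\binom{n-q-1+j}{j}\ \ge\ \frac{(n-q)^j}{(q+1)\,j^j}.$$

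Take $j=\lceil\ln(q+1)\rceil\le q$. Then $(q+1)^{1/j}\le e$, and the bound follows. □

### B.7 Proof of Proposition 2

Let $t=\lfloor\varepsilon^3q/(400\ln n)\rfloor$. If $t\le1$, then $q<800\varepsilon^{-3}\ln n$, and IA meets the bound.

Assume $t\ge2$, and put $p=\lceil(1+\varepsilon/2)q\rceil$ and $s=\lceil\varepsilon q/4\rceil$. Since $\varepsilon q\ge8$, we have $p+s\le(1+\varepsilon)q$.

For each student $i$, independently color all students with $t$ colors, uniformly at random. Say that a set $X$ of $p$ students *misleads* $i$ if one of $i$'s color classes contains fewer than $q/t$ members of $X$.

Since $q\le(1-\varepsilon/3)p$, the Chernoff bound shows that a given $X$ misleads a given student with probability at most

$$t\exp\Big(-\frac{\varepsilon^2q}{18t}\Big)\ \le\ n^{-21/\varepsilon}.$$

There are at most $n^{2q}\le n^{8s/\varepsilon}$ sets $X$, and at most $n^{s/\varepsilon}$ sets of $s$ students. Thus some $X$ misleads $s$ students with probability at most $n^{-12s/\varepsilon}$. Also, some color class has more than $2n/t$ members with probability at most $n^2e^{-n/(3t)}\le n^{-100}$. Fix colorings for which neither event occurs.

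At Step 1, a school admits applicant $i$ if one of $i$'s color classes contains fewer than $q/t$ applicants with a smaller index. All later steps follow IA with capacity $q$.

By the pigeonhole principle, the first $q$ applicants to a school are always admitted. So a school that rejects anyone enrolls at least $q$ students and admits nobody later. Ordering students by their admission step then exhibits the outcome as a serial dictatorship for the stated capacities, which proves efficiency.

Any admitted applicant after the first $p$ is misled by the set of the first $p$. Hence enrollment is at most $p+s\le(1+\varepsilon)q$.

Finally, a first-choice admission is secured by the first choices of one color class. That class has at most $2n/t\le1600\,\varepsilon^{-3}(n/q)\ln n$ members. □

# References

Abdulkadiroğlu, A. and T. Sönmez (1998). Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica* 66, 689–701.

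Ajtai, M. (1983). $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic* 24, 1–48.

Bansal, V., S. Ertemel, R. Kumar and A. Pham (2026). Selective verification of priority claims in school choice. arXiv:2610.10131.

Buhrman, H. and R. de Wolf (2002). Complexity measures and decision tree complexity: A survey. *Theoretical Computer Science* 288, 21–43.

Feng, D. and Y. Liu (2024). Informational size in school choice. arXiv:2407.11273.

Gonczarowski, Y. A., N. Nisan, R. Ostrovsky and W. Rosenbaum (2019). A stable marriage requires communication. *Games and Economic Behavior* 118, 626–647.

Gonczarowski, Y. A. and C. Thomas (2024). Structural complexities of matching mechanisms. arXiv:2212.08709.

Grigoryan, A. and M. Möller (2024). A theory of auditability for allocation mechanisms. Working paper.

Håstad, J., S. Jukna and P. Pudlák (1995). Top-down lower bounds for depth-three circuits. *Computational Complexity* 5, 99–112.

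Hemaspaandra, L. A., A. V. Naik, M. Ogihara and A. L. Selman (1996). Computing solutions uniquely collapses the polynomial hierarchy. *SIAM Journal on Computing* 25, 697–708.

Hosseini, H., V. Menon, N. Shah and S. Sikdar (2021). Necessarily optimal one-sided matchings. *Proceedings of AAAI*. arXiv:2007.09079.

Kojima, F. and M. U. Ünver (2014). The "Boston" school-choice mechanism: An axiomatic approach. *Economic Theory* 55, 515–544.

Paturi, R., P. Pudlák and F. Zane (1999). Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*.

Peters, J. (2022). Online elicitation of necessarily optimal matchings. *Proceedings of AAAI*. arXiv:2112.04227.

Savický, P. (2002). On determinism versus unambiguous nondeterminism for decision trees. ECCC Report TR02-009.

Segal, I. (2007). The communication requirements of social choice rules and supporting budget sets. *Journal of Economic Theory* 136, 341–378.
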